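\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newenvironment{pf}[1]{\smallskip\noindent{\it Proof of #1:}\ }{\hspace*{\fill}$\Box$\medskip}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\mb}{\mathbf}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Minimax limits of inference on the out-of-sample variance of a data-driven portfolio in a high-dimensional Gaussian setting}
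\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known rule builds a portfolio of $p$ assets from $n$ independent and identically distributed normal return vectors. We study how well the true variance of this portfolio can be inferred, in the worst case over measurable rules. Suppose that the eigenvalues of the covariance matrix lie in a fixed interval $[1,\kappa]$, $\kappa>1$, and that $m$ further return vectors are available. The minimax mean squared error for the logarithm of the variance is then of order $1/(1+m+n/p)$. Thus, the entire estimation sample is worth about $n/p$ validation observations. If $m=0$ and $p/n\to c\ge(1-1/\kappa)^2$, we obtain the exact limit: no procedure improves on ignoring the data. Finally, we consider a model with $o(n)$ observed factors and a diagonal residual covariance matrix, where $p/n\to c\in(0,\infty)$. For non-coverage probabilities that are $o(p^{-1/2})$ but not exponentially small, the minimax ratio of the endpoints of a confidence interval tends to $1+c+\sqrt{c^2+2c}$.
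\end{abstract}

\section{Introduction}

An investor who follows Markowitz (1952) has to replace unknown moments of the asset returns by estimates. The resulting portfolio is fitted to the sample, and its in-sample variance can be very different from the variance that the investor will bear. The difference vanishes under standard asymptotics. It persists when the number of assets $p$ and the sample size $n$ grow together with $p/n\to c>0$.

Bodnar, Dmytriv, Parolya and Schmid (2019) developed tests of whether a holding portfolio is the global minimum variance portfolio (GMVP) for $c\in(0,1)$. Their shrinkage test rests on an estimator of the relative loss of the holding portfolio, which is asymptotically normal at the rate $\sqrt n$. The holding portfolio is non-random in that theory. In practice it has usually been computed from the returns that are now used to assess it.

This difficulty has been treated one rule at a time. The out-of-sample variance of shrinkage portfolios was analysed by Rubio, Mestre and Palomar (2012), Bodnar, Parolya and Schmid (2018), and Bodnar, Parolya and Thors\'en (2021). Bellec (2023) estimated the out-of-sample error of convex penalized regression estimators. For the normal means model, Oliveira, Lei and Tibshirani (2021) gave a risk estimator that applies to every rule and is unbiased at an inflated noise level. These successes suggest a general question. If the returns are normal and the rule is completely known, does a consistent correction of the in-sample variance always exist? If not, how much can the estimation sample tell us?

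We show that the answer to the first question is negative for every $c>0$, and we answer the second in three ways.
\begin{itemize}
\item[(i)] For covariance matrices with spectrum in $[1,\kappa]$, we find the order of the minimax error for all $n$ and $p$ and any number $m$ of validation returns. The best of three elementary estimators attains it.
\item[(ii)] For the same class, with $m=0$ and $c\ge(1-1/\kappa)^2$, we find the exact limit. There is a rule whose variance per unit squared norm is close to either $1$ or $\kappa$, and no test tells these cases apart better than a coin toss. This covers every $\kappa$ when $c\ge1$.
\item[(iii)] In a model with observed factors and at high confidence levels, we find the exact minimax length of a confidence interval. Here knowledge of the rule does help, and the length is strictly smaller than that of the usual simultaneous bound.
\end{itemize}

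The closest impossibility results known to us concern much larger models. Luo and Barber (2024) proved limits on distribution-free tests of the expected risk of an algorithm that can be accessed only as a black box. Gastpar, Nachum, Shafer and Weinberger (2024) asked when the test error of a known classification algorithm can be estimated from its training sample, and Feldman et al.\ (2026) study this question for general data-dependent events. In our setting the model is normal, the covariance matrix may be arbitrarily close to the identity, and the statistician may inspect the whole rule with unlimited computing power.

Several ideas in the proofs have earlier sources. Elder (2016) used error-correcting codes to produce posterior distributions with large uncertainty in one direction. Our Lemma \ref{lem1} obtains such an effect for Gaussian posteriors by Shannon's random coding. Priors that cancel the determinant in the normal likelihood are due to Kiefer and Schwartz (1965). The condition in (ii) is the one under which a small population eigenvalue produces no outlying sample eigenvalue (Baik and Silverstein (2006)).

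Section II introduces the minimax quantities. The three results are stated in Sections III.A, III.B and III.C, and they are compared with simultaneous confidence bounds in Section IV. Section V summarizes. The proofs are collected in the Appendix.

\section{Out-of-Sample Variance of a Data-Driven Portfolio}

Let $\mb X_1,\dots,\mb X_{n+m}$ be independent $\cN_p(\bmu,\bS)$ return vectors. The first $n$ form the estimation sample $\cX$, with sample covariance matrix $\hat\bS_n$. The other $m\ge0$ form the validation sample. A \emph{rule} is a Borel function $\bw=\bw(\cX)$ with $\bw'\bi=1$. Its out-of-sample variance and its relative loss with respect to the GMVP are
\[
V=\bw'\bS\bw,\qquad R=\bw'\bS\bw\;\bi'\bS^{-1}\bi-1 .
\]
Both depend on the sample and on the unknown parameter. All estimators, tests and intervals below may be randomized and may be designed for the given rule.

Let $\cS_\kappa=\{\bS:\bI\preceq\bS\preceq\kappa\bI\}$, and let $\cS_\infty$ be the set of all positive definite matrices. For a class $\cS$, define
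\[
\mathcal M(n,p,m;\cS)=\sup_{\bw}\ \inf_{T}\ \sup_{\bmu,\,\bS\in\cS}E\,(T-\log V)^2 ,
\]
where $T$ may use all $n+m$ return vectors. For $m=0$ we also measure the length of a confidence interval by the ratio of its endpoints:
\[
\mathcal K_n(\cS,\alpha)=\sup_{\bw}\ \inf\Big\{K\ge1:\ \inf_{\bmu,\,\bS\in\cS}P(L\le V\le KL)\ge1-\alpha\ \text{ for some statistic } L\Big\}.
\]

The order of the operations matters. The rule is fixed first and is disclosed to the statistician, so it cannot use any private knowledge of $\bS$. For example, a rule that selects an extreme eigenvector of $\bS^{-1}\hat\bS_n$ is not available. For this reason, the sharpness of bounds that hold simultaneously for all portfolios does not give lower bounds on $\mathcal M$ or $\mathcal K_n$.

\section{Inference Theory for Data-Driven Portfolios in High Dimensions}

\subsection{The Value of the Estimation Sample}

There are three obvious estimators of $V$: the prior guess $\sqrt\kappa\,\bw'\bw$, the sample variance of the validation returns of the portfolio, and $\bw'\hat\bS_n\bw$. Theorem \ref{th1} shows that no method improves on the best of them by more than a constant factor for all rules.

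\begin{theorem}\label{th1}
Let $1<\kappa<\infty$. There are positive constants $C_1,C_2$, depending only on $\kappa$, such that
\[
\frac{C_1}{1+m+n/p}\le\mathcal M(n,p,m;\cS_\kappa)\le\frac{C_2}{1+m+n/p}
\]
for all $n\ge2$, $p\ge1$ and $m\ge0$. If $p\le n/2$, the same bounds hold for $\cS_\infty$ with absolute constants.
\end{theorem}

Hence, over $\cS_\kappa$, the minimax error tends to zero if and only if $m+n/p\to\infty$. For a non-random portfolio the mean squared error is of order $1/(n+m)$. The lower bound applies to cross-validation, the bootstrap and random matrix corrections alike, since each of them is a statistic built from the rule and the data.

\subsection{Exact Limit for a Bounded Spectrum}

For $\bS\in\cS_\kappa$ it is known in advance that $\bw'\bw\le V\le\kappa\,\bw'\bw$. The next theorem gives conditions under which nothing more can be learned. It also treats the problem
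\begin{equation}\label{hyp}
H_0:R\le\rho_0\qquad\text{against}\qquad H_1:R\ge\rho_1 ,
\end{equation}
which asks whether the holding portfolio is close enough to the GMVP. Since $R$ is random, a test is said to err if it rejects while $R\le\rho_0$ or accepts while $R\ge\rho_1$. A coin toss errs with probability at most $1/2$.

\begin{theorem}\label{th2}
Let $m=0$, $1<\kappa<\infty$ and $p/n\to c\in(0,\infty)$ with $c\ge(1-1/\kappa)^2$.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1/2)$,
\[
\mathcal K_n(\cS_\kappa,\alpha)\to\kappa\qquad\text{and}\qquad\mathcal M(n,p,0;\cS_\kappa)\to\tfrac14(\log\kappa)^2 .
\]
\item[(b)] Let $0<\rho_0<\rho_1<\kappa\rho_0$. There is a sequence of rules for which every test of \eqref{hyp} has maximal error probability over $\cS_\kappa$ at least $1/2-o(1)$.
\end{itemize}
Both statements remain true if it is known that $\bmu=\mb 0$ and that the GMVP is equally weighted.
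\end{theorem}

For $c<1$, the extreme eigenvalues of a Wishart matrix give the simultaneous bound of the type introduced by Roy and Bose (1953):
\begin{equation}\label{roy}
\frac{1+o_P(1)}{(1+\sqrt c)^2}\le\frac{\bw'\bS\bw}{\bw'\hat\bS_n\bw}\le\frac{1+o_P(1)}{(1-\sqrt c)^2}\qquad\text{for all }\bw .
\end{equation}
We combine it with Theorem \ref{th2}, taking $\kappa=1/(1-\sqrt c)$ if $c<1$ and $\kappa$ arbitrary if $c\ge1$.

\begin{corollary}\label{cor}
Let $\alpha\in(0,1/2)$ and $p/n\to c\in(0,\infty)$. If $c<1$, then
\[
\frac1{1-\sqrt c}\le\liminf\mathcal K_n(\cS_\infty,\alpha)\le\limsup\mathcal K_n(\cS_\infty,\alpha)\le\Big(\frac{1+\sqrt c}{1-\sqrt c}\Big)^2\le\frac1{(1-\sqrt c)^4}.
\]
If $c\ge1$, then $\mathcal K_n(\cS_\infty,\alpha)\to\infty$.
\end{corollary}

\subsection{Case of a Factor Model}

Now let
\begin{equation}\label{fac}
\mb X_t=\mb a+\mb B\mb f_t+\mb e_t,\qquad \mb f_t\sim\cN_r(\bmu_f,\bS_f),\qquad \mb e_t\sim\cN_p(\mb0,\mb D),
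\end{equation}
where all $\mb f_t$ and $\mb e_t$ are independent. The factors are observed, and both the rule and the statistician may use them. The matrices $\bS_f$ and $\mb D$ are positive definite, $\mb D$ is diagonal, and the parameters are otherwise unknown and unrestricted. Thus $\bS=\mb B\bS_f\mb B'+\mb D$. We write $\mathcal K_n(\mathcal F_r,\alpha)$ for the minimax ratio in this model.

\begin{theorem}\label{th3}
Let $p/n\to c\in(0,\infty)$ and $1\le r=o(n)$. If $\alpha_n=o(p^{-1/2})$ and $\log(1/\alpha_n)=o(n)$, then
\[
\mathcal K_n(\mathcal F_r,\alpha_n)\to K(c)=1+c+\sqrt{c^2+2c}.
\]
The bound $\limsup\mathcal K_n(\mathcal F_r,\alpha_n)\le K(c)$ holds without the condition $\alpha_n=o(p^{-1/2})$.
\end{theorem}

The constant can be explained as follows. The largest value of $\{x^2+(y+sx)^2\}/(x^2+y^2)$ is
\begin{equation}\label{Phi}
\Phi(s)=1+s^2/2+s\sqrt{1+s^2/4},\qquad s\ge0 .
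\end{equation}
So two loading matrices at standardized spectral distance $s$ give variances whose ratio is at most $\Phi(s)$. The usual confidence ball for the loadings has radius $\sqrt c+o(1)$ and leads to the ratio $\Phi(2\sqrt c)$. Lemma \ref{lem2} shows that, for any finitely supported prior, two posterior draws are exponentially unlikely to be much farther apart than $\sqrt2$ radii. This gives $\Phi(\sqrt{2c})=K(c)$.

\section{Comparison Study}

Table \ref{tab} evaluates the limits for the concentration ratios used by Bodnar et al.\ (2019). For a non-random portfolio, every corresponding limit equals one.

\begin{table}[h]
\centering
\caption{Limiting ratios of the endpoints of a confidence interval for $V$.}\label{tab}
\begin{tabular}{lrrrr}
\hline
$c$&0.1&0.5&0.7&0.9\\ \hline
Unrestricted $\bS$: lower bound of Corollary \ref{cor}&1.46&3.41&6.12&19.49\\
Unrestricted $\bS$: simultaneous bound \eqref{roy}&3.71&33.97&126.4&1442\\
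Factor model: exact value $K(c)$ of Theorem \ref{th3}&1.56&2.62&3.07&3.52\\
Factor model: simultaneous bound $\Phi(2\sqrt c)$&1.86&3.73&4.58&5.42\\ \hline
\end{tabular}
\end{table}

Even with ten observations per asset, there is a rule for which two variances differing by $46\%$ cannot be told apart. With two observations per asset, the ambiguity exceeds a factor of three.

The same limitation applies to linear regression with a Gaussian design of unknown covariance. Regress the return of the equally weighted portfolio on $p-1$ linearly independent zero-cost portfolios. A rule is then an estimator of the slopes, and $R$ is its excess prediction error divided by the noise variance. By Theorem \ref{th2}(b), for each $c>0$ there is an estimator for which this quantity cannot be estimated uniformly consistently.

\section{Summary}

The relative loss of a fixed portfolio can be estimated at the rate $\sqrt n$ in high dimensions, but no such theory covers all portfolios built from the same normal returns. For a bounded spectrum and the worst rule, the estimation sample is worth of the order of $n/p$ validation observations. For $c\ge(1-1/\kappa)^2$ and without validation data, it does not improve on the prior bounds at all. In the factor model it does, and the exact minimax ratio at high confidence levels is $1+c+\sqrt{c^2+2c}$.

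The results have three limitations. First, the rules in our lower bounds allow short sales and search lists of at least exponential length. They show that a general theory must restrict the rule, and they do not contradict the results for particular rules cited in Section I. Second, the interval in Theorem \ref{th3} comes from an existence argument. Third, for unrestricted $\bS$ and $c<1$ we determine $\log\mathcal K_n$ only up to a factor of four.

\section*{Appendix}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and distances between laws are in total variation. We use three standard facts about an $N\times k$ matrix $\mb Z$ of independent standard normal entries.
\begin{itemize}
\item[(F1)] The eigenvalues of $(\mb Z'\mb Z)^{1/2}$ lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).
\item[(F2)] If $k\le N$ and $\mb A$ is symmetric and independent of $\mb Z$, then $\|\mb Z'\mb A\mb Z-\tr(\mb A)\bI_k\|=O_P(\|\mb A\|\sqrt{Nk})$. This follows from Bernstein's inequality on a $1/4$-net of the unit sphere.
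\item[(F3)] If $g$ is $L$-Lipschitz, then $\tr g\big((\mb Z'\mb Z/N)^{1/2}\big)$ has variance at most $L^2k/N$. This follows from the Gaussian Poincar\'e inequality.
\end{itemize}

All lower bounds use the following reduction. Let the parameter be random, and let $\cC$ be a random element that is independent of all observations given the parameter. Let the portfolio be a function of $(\cC,\cX)$. For a fixed value of $\cC$, this function is an ordinary rule and the conditional law of the parameter is an ordinary prior. Suppose that, with probability at least $\pi_0$ over $(\cC,\cX)$, every procedure errs with conditional probability at least $\pi_1$. By Fubini's theorem, some value of $\cC$ then gives a rule for which every procedure has Bayes error, and hence maximal error, at least $\pi_0\pi_1$.

Lemma \ref{lem1} constructs $\cC$. It lets the rule name a candidate for one block of the parameter that is correct with posterior probability one half.

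\begin{lemma}\label{lem1}
Consider a sequence of models with data $\cX$ and a random parameter $\bT=(\bth_1,\dots,\bth_b)\in\mathbb R^{d\times b}$, where $d\to\infty$ and $\sqrt d=o(b)$. Assume that the law of $\bT$ given $\cX$ is within $o_P(1)$ of $\bigotimes_j\Pi_j$, where $\Pi_j=\cN_d(\mb m_j(\cX),\bG(\cX))$. Assume also that $\log\det\bG$ is within $o_P(b)$ of a non-random sequence. Let $\mathcal G_j=\mathcal G_j(\cX)$ be measurable sets with $\min_jE\,\Pi_j(\mathcal G_j)\to1$.

Then there are a random element $\cC$, generated from $\bT$ and independent randomness, and functions $J,\bxi$ of $(\cC,\cX)$ with the following properties. We have $P(\bxi\in\mathcal G_J)\to1$, and the law of $\bT$ given $(\cC,\cX)$ is within $o_P(1)$ of a product measure whose $J$th factor is $\frac12\delta_{\bxi}+\frac12\Pi_J$.
\end{lemma}

\begin{pf}{Lemma \ref{lem1}}
We may assume that the law of $\bT$ given $\cX$ is exactly $\bigotimes_j\Pi_j$. Indeed, this replacement changes the joint law of $(\bT,\cX,\cC)$ by $o(1)$, and therefore changes the conditional law given $(\cC,\cX)$ by $o_P(1)$.

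Let $\nu=\cN_d(\mb0,\tau^2\bI)$, with $\tau$ so large that $P(\max_j\|\bth_j\|\le\tau)\to1$. Put $\ell_j=d\Pi_j/d\nu$. Then
\[
\log\ell_j(\bth_j)=d\log\tau-\tfrac12\log\det\bG-\tfrac12Q_j+\|\bth_j\|^2/(2\tau^2),\qquad Q_j\sim\chi^2_d .
\]
Hence there are non-random $A$ and $\Delta$, with $\Delta\to\infty$ and $\Delta=o(b)$, such that $|\log\ell_j(\bth_j)-A|\le\Delta$ with probability tending to one, uniformly in $j$. By increasing $\tau$ we also ensure that $A-2\Delta\to\infty$. Call $j$ \emph{regular} if this inequality holds and $\bth_j\in\mathcal G_j$. By Markov's inequality, at least $b/2$ indices are regular with probability tending to one.

Fix $\varepsilon\in(0,1/8)$. Independently for each $j$, proceed as follows. Draw $U_j$ uniformly from $[A-2\Delta,A+2\Delta]$ and set $M_j=\lceil e^{U_j}\rceil$. Draw a list $\bxi_{j1},\dots,\bxi_{jM_j}$ independently from $\nu$. With probability $\varepsilon/(1+\varepsilon)$, overwrite a uniformly chosen entry by $\bth_j$. Let $\cC$ consist of the $b$ resulting lists.

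Given $\cX$ and $M_j$, the joint law of the $j$th list and $\bth_j$ is $(1+\varepsilon)^{-1}\nu^{\otimes M_j}$ times the kernel
\begin{equation}\label{post}
\Pi_j+\sum_{i=1}^{M_j}\omega_{ji}\,\delta_{\bxi_{ji}},\qquad\omega_{ji}=\frac{\varepsilon\,\ell_j(\bxi_{ji})}{M_j}.
\end{equation}
So, given $(\cC,\cX)$, the columns $\bth_j$ are independent with laws proportional to \eqref{post}. Call $j$ \emph{balanced} if one entry of its list lies in $\mathcal G_j$ and has weight in $[e^{-2\varepsilon},e^{2\varepsilon}]$, while the other entries have total weight at most $2\varepsilon$. This property depends only on $(\cC,\cX)$.

Condition on $(\bT,\cX)$. For large $d$, a regular index $j$ is balanced when three events occur. The first is that $\bth_j$ is inserted. The second is $|U_j-\log(\varepsilon\ell_j(\bth_j))|\le\varepsilon$, which has probability $\varepsilon/(2\Delta)$. The third is that the other entries have total weight at most $2\varepsilon$. Given the first two, this total has mean at most $\varepsilon$, so the third has probability at least $1/2$.

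Thus the regular indices are balanced independently, each with probability at least $\varepsilon^2/(8\Delta)$. Since $b/\Delta\to\infty$, a balanced index exists with probability tending to one. Let $J$ be the first one and $\bxi$ its heavy entry. The normalized measure \eqref{post} is then within $4\varepsilon$ of $\frac12\delta_{\bxi}+\frac12\Pi_J$. Letting $\varepsilon\to0$ slowly enough completes the proof.
\end{pf}

\begin{pf}{Theorem \ref{th1}}
\emph{Upper bound.} For $\bS\in\cS_\kappa$, truncate an estimator $\hat V$ to $[\bw'\bw,\kappa\bw'\bw]$. The error of its logarithm is then at most $\min\{\log\kappa,\kappa|\hat V/V-1|\}$. For the validation variance and $m\ge2$, we have $\hat V/V\sim\chi^2_{m-1}/(m-1)$, which gives the risk $O(1/m)$. For $\hat V=\bw'\hat\bS_n\bw$, the ratio $\hat V/V$ lies between the extreme eigenvalues of $\mb S=\bS^{-1/2}\hat\bS_n\bS^{-1/2}$. By (F1), $E\|\mb S-\bI\|^2=O(p/n)$ for $p\le n$. The smallest of the three bounds has the stated order.

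For $\cS_\infty$ and $p\le n/2$, use the last two estimators without truncation. The first has risk $E\log^2(\chi^2_{m-1}/(m-1))=O(1/m)$. For the second, (F1) bounds $\lambda_{\min}(\mb S)$ below by a positive constant outside an event whose probability is exponentially small in $n$. This event contributes $O(1/n)$ by the Cauchy--Schwarz inequality. Indeed, all eigenvalues of $\mb S$ lie between $\det\mb S/(\tr\mb S)^{p-1}$ and $\tr\mb S$, and the logarithms of these bounds have fourth moments that grow at most polynomially in $n$.

\emph{Lower bound.} It suffices to treat $\cS_\kappa$. Put $q=n/(1+m+n/p)$, so that $q\le\min\{n,p\}$. If the bound failed, there would be a sequence of triples with $n\mathcal M/q\to0$ along which $q$ is either bounded or tends to infinity.

Suppose that $q$ is bounded. Hold only the first asset, and compare $\bS=\bI$ with $\bS=\operatorname{diag}(1+h,1,\dots,1)$, where $h=\min\{1,\kappa-1\}/\sqrt{n+m}$. The Kullback--Leibler divergence is at most $1/4$, so $\mathcal M$ is at least a constant times $1/(n+m)$. Since $(n+m)q/n\le q+1$, this is a contradiction.

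Suppose that $q\to\infty$. Let $d=\lfloor\varepsilon_0q\rfloor$, $b=\lceil d^{3/4}\rceil$ and $\sigma=\sqrt{d/n}$, where $\varepsilon_0\le1/1600$ depends only on $\kappa$. Then $d+b\le p$ and $(1+m)\sigma^2\le\varepsilon_0$. Up to the common factor $\kappa^{1/4}$, let the first $d$ returns be $\mb z_t\sim\cN_d(\mb0,\bI)$ and the next $b$ returns be
\[
y_{tj}=\bth_j'\mb z_t+e_{tj},\qquad j=1,\dots,b .
\]
The $e_{tj}$ and all remaining returns are independent and standard normal. Give the $\bth_j$ independent $\cN_d(\mb0,\bI/n)$ priors. By (F1), $\|\bT\|\le2\sigma$ with probability tending to one. Hence $P(\bS\in\cS_\kappa)\to1$ if $\varepsilon_0$ is small enough.

Let $\mb Z$ have rows $\mb z_1',\dots,\mb z_n'$. Given $\cX$, the $\bth_j$ are independent with laws $\cN_d(\mb m_j,\bG)$, where $\bG=(n\bI+\mb Z'\mb Z)^{-1}$. By (F3), $\log\det\bG$ has bounded variance. By (F1), $\bI/(6n)\preceq\bG\preceq\bI/n$ with probability tending to one. Given $\mb Z$, we also have $\mb m_j\sim\cN_d(\mb0,\bI/n-\bG)$. Lemma \ref{lem1} therefore provides $J$ and $\bxi$ such that, with probability tending to one,
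\[
\|\mb m_J\|^2\le2\sigma^2,\qquad\sigma^2/7\le\|\bxi-\mb m_J\|^2\le2\sigma^2,\qquad1+\mb u'\bi\ne0,
\]
where $\mb u=(\bxi-\mb m_J)/\|\bxi-\mb m_J\|$.

Let the rule hold the portfolio whose return is proportional to $y_J+\mb u'\mb z$. Up to a known factor, its variance is
\[
v(\bth_J)=1+\|\bth_J+\mb u\|^2=2+2\mb u'\bth_J+\|\bth_J\|^2 .
\]
The set $\mathcal H=\{\bth:|\mb u'(\bth-\mb m_J)|\le\sigma/50,\ \|\bth-\mb m_J\|^2\le2\sigma^2\}$ has $\Pi_J$-probability tending to one. For $\bth\in\mathcal H$, using $\sigma\le1/40$, we get
\[
v(\bxi)-v(\bth)\ge2\sigma/\sqrt7-\sigma/25-8\sigma^2\ge\sigma/2\qquad\text{and}\qquad v(\bxi)\le3 .
\]
Hence $\log v(\bxi)-\log v(\bth)\ge\sigma/6$.

Under the product measure of Lemma \ref{lem1} we may fix the other columns of $\bT$. The Kullback--Leibler divergence between the laws of the entire validation sample under $\bth_J=\bxi$ and under $\bth_J=\bth\in\mathcal H$ is
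\[
m\|\bxi-\bth\|^2/2\le4m\sigma^2\le1/400 .
\]
By Pinsker's inequality, the two probabilities of $|T-\log V|\ge\sigma/12$ sum to at least $0.96$ for every $T$. Integrate this over $\bth\sim\Pi_J$ and over the other columns. Given $(\cC,\cX)$, the event $\{|T-\log V|\ge\sigma/12,\ \bS\in\cS_\kappa\}$ then has probability at least $0.48-o_P(1)$. The reduction above gives $\mathcal M\ge(0.48-o(1))\sigma^2/144$. Since $\sigma^2\sim\varepsilon_0q/n$, this is again a contradiction.
\end{pf}

\begin{pf}{Theorem \ref{th2}}
The upper bounds are attained by the interval $[\bw'\bw,\kappa\bw'\bw]$ and by the logarithm of its geometric midpoint. For the lower bounds, fix $s\in(1/\kappa,1)$ and put
\[
\eta=1/s-1,\qquad d=p-1,\qquad b=\lceil d^{3/4}\rceil .
\]
The assumption on $c$ gives $c>(1-s)^2$.

\emph{Step 1: The prior.} Let $\mb Z$ be an $n\times(d-b)$ standard normal matrix, and let $x_-=\max\{1-\sqrt c,0\}^2$. By (F1) and the Marchenko--Pastur theorem (Bai and Silverstein (2010), Chapter 3), for every $x<x_-$,
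\begin{equation}\label{mp}
\tr(\mb Z'\mb Z-nx\bI)^{-1}\stackrel{P}{\to}\psi(x),\qquad x=\frac1{1+\psi(x)}-\frac c{\psi(x)} .
\end{equation}
Here $\psi$ is $c$ times the Stieltjes transform of the limit law. On $(-\infty,x_-)$ it increases continuously from $0$ to $\sqrt c/(1-\sqrt c)$ if $c<1$, and from $0$ to infinity if $c\ge1$. Since $c>(1-s)^2$, there is $x_0<x_-$ with $\psi(x_0)=\eta$. Choose $\delta_n\to0$ so slowly that $\sqrt{b/n}=o(\delta_n)$ and the error in \eqref{mp} at $x_0$ is $o_P(\delta_n)$.

On the bounded set $\mathcal V=\{\bT\in\mathbb R^{d\times b}:\|\bT'\bT-\eta\bI\|\le\delta_n\}$, take the prior with Lebesgue density proportional to
\[
\det(\bI+\bT'\bT)^{-n/2}\exp\{nx_0\tr(\bT'\bT)/2\}.
\]
Let the columns of $\mb Q\in\mathbb R^{p\times d}$ be an orthonormal basis of $\bi^\perp$. Set $\bmu=\mb0$ and
\[
\bO=(\bI+\bT\bT')^{-1},\qquad\bS=\kappa\,(\bi\bi'/p+\mb Q\bO\mb Q').
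\]
For large $n$ we have $\bS\in\cS_\kappa$, and the GMVP is $\bi/p$. With $\mb W=\kappa^{-1}\sum_{t=1}^n\mb Q'\mb X_t\mb X_t'\mb Q$, the likelihood is proportional to $\det(\bI+\bT'\bT)^{n/2}\exp\{-\tr(\bT'\mb W\bT)/2\}$. So the posterior density is proportional to
\begin{equation}\label{ks}
1_{\mathcal V}(\bT)\prod_{j=1}^b\exp\{-\bth_j'(\mb W-nx_0\bI)\bth_j/2\}.
\end{equation}

\emph{Step 2: The assumptions of Lemma \ref{lem1}.} Fix $\bT\in\mathcal V$. All estimates in this step are uniform in $\bT$. In an eigenbasis of $\bO$, the matrix $\mb W$ is the Gram matrix of $[\mb Z,\mb Y\bL^{1/2}]$. Here $\mb Y$ is an $n\times b$ standard normal matrix independent of $\mb Z$, and $\|\bL-s\bI\|\le\delta_n$. For $x<x_-$, the Schur complement of the first block of $\mb W-nx\bI$ is
\[
\mb H(x)=\bL^{1/2}\mb Y'\mb A(x)\mb Y\bL^{1/2}-nx\bI_b,\qquad\mb A(x)=\bI_n-\mb Z(\mb Z'\mb Z-nx\bI)^{-1}\mb Z' .
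\]
By (F1), $\|\mb A(x)\|=O_P(1)$. By \eqref{mp}, $n^{-1}\tr\mb A(x)$ converges in probability to $1-c-x\psi(x)=1/(1+\psi(x))$. Thus (F2) gives
\begin{equation}\label{schur}
\|n^{-1}\mb H(x)-h(x)\bI_b\|\stackrel P\to0,\qquad h(x)=\frac s{1+\psi(x)}-x .
\end{equation}
Since $x_0=s-c/\eta$, we have
\[
h(x_0)=\frac{s\{c-(1-s)^2\}}{1-s}>0 .
\]
Choose $x_1\in(x_0,x_-)$ with $h(x_1)>0$. Then $\mb W-nx_1\bI$ is positive definite with probability tending to one. On that event put $\bG=(\mb W-nx_0\bI)^{-1}$, so that $\|\bG\|\le1/\{n(x_1-x_0)\}$. Otherwise put $\bG=\bI$.

By block inversion, $\bG$ differs from $(\mb Z'\mb Z-nx_0\bI)^{-1}\oplus\mb0$ by a matrix of rank $b$ and norm $O_P(1/n)$. Hence $\tr\bG=\eta+o_P(\delta_n)$. By (F2), a matrix with $b$ independent $\cN_d(\mb0,\bG)$ columns belongs to $\mathcal V$ with conditional probability $1-o_P(1)$. So the posterior \eqref{ks} is within $o_P(1)$ of $\cN_d(\mb0,\bG)^{\otimes b}$.

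Moreover, \eqref{schur} gives
\[
-\log\det\bG=\log\det(\mb Z'\mb Z-nx_0\bI)+b\log(nh(x_0))+o_P(b).
\]
The first term is within $O_P(1)$ of a non-random sequence, by (F1) and by (F3) with the Lipschitz function $g(t)=\log(\max\{t^2,x_1\}-x_0)$. Lemma \ref{lem1} therefore applies with $\mathcal G_j=\mathbb R^d\setminus\{\mb0\}$.

\emph{Step 3: A direction with two possible variances.} Take $J$ and $\bxi$ from Lemma \ref{lem1} and put $\mb u=\bxi/\|\bxi\|$. We work under the approximating product measure, which gives $\mathcal V$ the mass $1-o_P(1)$.

If $\bth_J=\bxi$ and $\bT\in\mathcal V$, then $\mb u$ lies in the column space of $\bT$, and so $\mb u'\bO\mb u=s+o(1)$. In this case the definition of $\mathcal V$ also gives
\[
\sum_{j\ne J}(\mb u'\bth_j)^2\le\frac{\delta_n^2}{\eta-\delta_n}.
\]
The other columns are independent of $\bth_J$, and the atom at $\bxi$ has mass $1/2$. So the last inequality holds with probability $1-o_P(1)$ whatever the value of $\bth_J$.

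If $\bth_J$ is instead drawn from $\cN_d(\mb0,\bG)$, then $(\mb u'\bth_J)^2=O_P(1/n)$. Since $\bI-\bT\bT'\preceq\bO\preceq\bI$, we now get $\mb u'\bO\mb u=1-o_P(1)$. Consequently, the law of $\mb u'\bO\mb u$ given $(\cC,\cX)$ converges weakly in probability to $\frac12\delta_s+\frac12\delta_1$.

\emph{Step 4: The rule.} For a constant $t>0$, let $\bw=\bi/p+t\,\mb Q\mb u/\sqrt p$. Then
\[
R=t^2\,\mb u'\bO\mb u\qquad\text{and}\qquad V=\kappa(1+R)/p .
\]
For (b), choose $s<\rho_0/\rho_1$ and $t$ with $st^2<\rho_0$ and $t^2>\rho_1$. Each hypothesis in \eqref{hyp} then has posterior probability $1/2-o_P(1)$.

For (a), the two limiting values of $V$ have the ratio $K_{s,t}=(1+t^2)/(1+st^2)$. An interval with a fixed smaller ratio misses $V$ with posterior probability at least $1/2-o_P(1)$. The posterior variance of $\log V$ tends to $\frac14(\log K_{s,t})^2$. We fix $\cC$ as in the reduction above, and then let $t\to\infty$ and $s\downarrow1/\kappa$.
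\end{pf}

The upper bound in Theorem \ref{th3} rests on Lemma \ref{lem2}. For standard normal noise in $\mathbb R^d$, it is elementary that two posterior draws have mean squared distance at most $2d$. We need this bound with an exponentially small exceptional probability, uniformly over priors. Let $\phi_v$ denote the density of $\cN_d(\mb0,v\bI)$.

\begin{lemma}\label{lem2}
For every $\delta\in(0,1)$ there are $\varepsilon,\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\vartheta$ have a finitely supported prior $\pi$, and let $\mb x\in\mathbb R^d$ have a positive density $p_\vartheta$ given $\vartheta$. Let $\tilde\vartheta$ be an independent posterior draw given $\mb x$. For any map $\bth(\cdot)$ into $\mathbb R^d$, write $\bth=\bth(\vartheta)$ and $\tilde\bth=\bth(\tilde\vartheta)$. Call $\vartheta$ typical if
\[
\|\mb x-\bth(\vartheta)\|^2\le(1+\varepsilon)d\qquad\text{and}\qquad p_\vartheta(\mb x)\le(2\pi e)^{-d/2}e^{\varepsilon d}.
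\]
Then
\[
P\big(\vartheta\text{ and }\tilde\vartheta\text{ are typical},\ \|\bth-\tilde\bth\|^2\ge(2+\delta)d\big)\le2e^{-\gamma d}.
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem2}}
Put $v=1/2-\delta/8$. Since $1/v>2$, there is $h>0$ with
\[
\beta=\log(1+h/v)-2\log(1+h)>0 .
\]
Let $\varepsilon=\min\{\delta/8,\beta/22\}$ and $\bar\bth=(\bth+\tilde\bth)/2$. Let $\mb y=\mb x+\sqrt h\,\mb z$ with an independent standard normal vector $\mb z$. Let $f$ be the marginal density of $\mb x$, and define
\[
g(\mb y)=\sum_\vartheta\pi(\vartheta)\phi_{1+h}(\mb y-\bth(\vartheta)),\qquad
\Lambda=\frac{\phi_{1+h}(\mb y-\bth)}{p_\vartheta(\mb x)}\,\frac{\phi_{1+h}(\mb y-\tilde\bth)}{p_{\tilde\vartheta}(\mb x)}\,\frac{\phi_v(\mb x-\bar\bth)}{\phi_{v+h}(\mb y-\bar\bth)} .
\]
The joint density of $(\vartheta,\tilde\vartheta,\mb x,\mb y)$ is $\pi(\vartheta)\pi(\tilde\vartheta)p_\vartheta(\mb x)p_{\tilde\vartheta}(\mb x)\phi_h(\mb y-\mb x)/f(\mb x)$. Integrating first over $\mb x$, and using $\phi_v*\phi_h=\phi_{v+h}$, we obtain
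\[
E\Big[\Lambda\frac{f(\mb x)}{g(\mb y)}\Big]=\int\frac{g(\mb y)^2}{g(\mb y)}\,d\mb y=1,\qquad
E\Big[\frac{g(\mb y)}{f(\mb x)}\Big]=\iint\phi_h(\mb y-\mb x)g(\mb y)\,d\mb x\,d\mb y=1 .
\]
By the Cauchy--Schwarz inequality, $E\sqrt\Lambda\le1$.

On the event in the lemma, the parallelogram identity gives
\[
a=\|\mb x-\bar\bth\|^2/d\le1+\varepsilon-(2+\delta)/4\le v .
\]
For $d\ge d_0$, with conditional probability at least $1/2$ over $\mb z$, passing from $\mb x$ to $\mb y$ increases each of the squared distances to $\bth$, $\tilde\bth$ and $\bar\bth$ by an amount in $[(h-\varepsilon)d,(h+\varepsilon)d]$. In that case, $2/d$ times the logarithm of each of the first two factors of $\Lambda$ is at least $-\log(1+h)-4\varepsilon$. For the third factor it is at least
\[
\log(1+h/v)-\frac av+\frac{a+h-\varepsilon}{v+h}\ge\log(1+h/v)-3\varepsilon ,
\]
because $a\le v$ and $v\ge3/8$. Hence $(2/d)\log\Lambda\ge\beta-11\varepsilon\ge\beta/2$. Markov's inequality for $\sqrt\Lambda$ gives the claim with $\gamma=\beta/8$.
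\end{pf}

\begin{pf}{Theorem \ref{th3}}
\emph{Upper bound.} Fix $K>K_1>K(c)$, a rule, and a finitely supported prior on the parameter $\vartheta$ of \eqref{fac}. A tilde marks an independent posterior draw. We first show that, for large $n$,
\begin{equation}\label{pair}
P(\tilde\bS\preceq K_1\bS)\ge1-e^{-\gamma_1n},
\end{equation}
where neither $\gamma_1>0$ nor the threshold for $n$ depends on the prior.

Let $\hat\bS_f$ be the sample covariance matrix of the factors, and put $\mb G=(n-1)\hat\bS_f$. Let $\hat{\mb B}$ be the least squares estimator and $\hat{\mb D}$ the diagonal matrix of the unbiased residual variances. Given the factors and $\vartheta$, the matrix $\mb D^{-1/2}(\hat{\mb B}-\mb B)\mb G^{1/2}$ is standard normal. It is independent of the residuals and of the sample mean of the returns.

Fix $\delta\in(0,1)$ and a unit vector $\mb u\in\mathbb R^r$. Condition on the factors, the residuals, the sample mean and $\hat{\mb B}\mb G^{1/2}(\bI-\mb u\mb u')$. The remaining part of the data is
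\[
\mb x=\hat{\mb D}^{-1/2}\hat{\mb B}\mb G^{1/2}\mb u\sim\cN_p(\bth,\hat{\mb D}^{-1}\mb D),\qquad\bth=\hat{\mb D}^{-1/2}\mb B\mb G^{1/2}\mb u .
\]
Apply Lemma \ref{lem2} conditionally, with $d=p$. The parameter is typical if the diagonal entries of $\hat{\mb D}^{-1}\mb D$ and the variable $(\mb x-\bth)'\hat{\mb D}\mb D^{-1}(\mb x-\bth)/p$ are all within $\varepsilon/4$ of one. By $\chi^2$ tail bounds, this fails with exponentially small unconditional probability. The same holds for $\tilde\vartheta$, which has the same joint law with the data as $\vartheta$.

Take a union bound over a $\delta$-net of vectors $\mb u$, which has at most $(3/\delta)^r=e^{o(n)}$ elements. Outside an event of exponentially small probability, we get
\[
\|\hat{\mb D}^{-1/2}(\mb B-\tilde{\mb B})\hat\bS_f^{1/2}\|\le s_n=\frac1{1-\delta}\sqrt{\frac{(2+\delta)p}{n-1}} .
\]
By (F1) and $r=o(n)$, we may also assume that $\bS_f$ and $\tilde\bS_f$ lie between $(1\pm\delta)\hat\bS_f$, and that $\mb D$ and $\tilde{\mb D}$ lie between $(1\pm\delta)\hat{\mb D}$. For any $\bw\ne\mb0$, put $x=\|\hat{\mb D}^{1/2}\bw\|$ and $y=\|\hat\bS_f^{1/2}\mb B'\bw\|$. Then \eqref{Phi} gives
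\[
\frac{\bw'\tilde\bS\bw}{\bw'\bS\bw}\le\frac{1+\delta}{1-\delta}\cdot\frac{x^2+(y+s_nx)^2}{x^2+y^2}\le\frac{1+\delta}{1-\delta}\,\Phi(s_n).
\]
This is at most $K_1$ for small $\delta$ and large $n$, which proves \eqref{pair}.

Let $\omega=e^{-\gamma_1n/2}$, and let $L$ be the lower $\omega$-quantile of the posterior law of $V$. Then $P(V<L)\le\omega$. Conditional independence of the two draws and \eqref{pair} give
\[
\omega\,P(\tilde V>K_1L)\le P(\tilde V>K_1V)\le\omega^2 .
\]
So $[L,K_1L]$ covers $V$ with probability at least $1-2\omega$ under the prior.

It remains to remove the prior. Put $I_k=(K/K_1)^k\,[1,K]$ for $k\in\mathbb Z$. Every interval $[L,K_1L]$ is contained in some $I_k$. Let $\Psi$ be the set of sequences $(\psi_k)$ of non-negative functions of the data with $\sum_k\psi_k\le1$. We read $\psi_k$ as the probability of reporting $I_k$. The set $\Psi$ is convex, and it is compact in the product of the weak-$*$ topologies of $L^\infty$ with respect to Lebesgue measure. For each $\vartheta$, the coverage probability
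\[
\sum_kE_\vartheta\big[\psi_k1\{V\in I_k\}\big]
\]
is affine on $\Psi$. It is also continuous, since the data have a density and $\sum_kP_\vartheta(V\in I_k)<\infty$.

For a function that is affine in each of two variables and continuous in the one that ranges over a compact convex set, the maximum and the infimum can be interchanged (Fan (1953)). We apply this to $\Psi$ and the finitely supported priors. It yields one procedure whose coverage is at least $1-2\omega$ for every $\vartheta$. Since $2\omega\le\alpha_n$ for large $n$, uniformly in the rule, the upper bound follows.

\emph{Lower bound.} Fix $K<K(c)$. Take all means equal to zero, $\mb D=\bI$ and $\bS_f=\bI$. Let the first column of $\mb B$ be $\bth\sim\cN_p(\mb0,n^2\bI)$, and let the other columns vanish. Then $\bS=\bI+\bth\bth'$, and the posterior law is
\[
\Pi=\cN_p(\mb m,\bI/G),\qquad G=\sum_{t=1}^nf_{t1}^2+n^{-2}.
\]
For a suitable constant $C$, the data satisfy $|p\log(G/n)|\le C\sqrt p$ and $n\le\|\mb m\|\le n^2$ with probability at least $1/2$. We condition on such data. Below, $c_1,c_2,\dots$ are positive constants.

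Let $\nu=\cN_p(\mb0,n^6\bI)$, $\ell=d\Pi/d\nu$ and $\ell_0=(n^7/e)^{p/2}$. On the shell
\[
\mathcal A=\{\bxi:\ p\le G\|\bxi-\mb m\|^2-p\log(G/n)\le p+1\}
\]
we have $|\log(\ell/\ell_0)|\le1/2$. The $\chi^2_p$ density shows that $\Pi(\mathcal A)\ge c_1/\sqrt p$.

Let $\cC$ be a list of $M=\lceil\sqrt p\,\ell_0\rceil$ independent draws from $\nu$, in which a uniformly chosen entry is overwritten by $\bth$ with probability $1/2$. As in \eqref{post}, the law of $\bth$ given $\cC$ and the data is proportional to $\Pi+M^{-1}\sum_i\ell(\bxi_i)\delta_{\bxi_i}$.

Consider the case in which no entry is overwritten. Since $M\nu(\mathcal A)\ge c_1/\sqrt e$, at least two entries fall in $\mathcal A$ with probability at least $c_2$. The total weight of all entries has mean one, so it exceeds $2/c_2$ with probability at most $c_2/2$. If it does not, each entry in $\mathcal A$ has posterior mass at least $c_3/\sqrt p$.

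Given that they exist, the first two entries $\bxi,\tilde\bxi$ in $\mathcal A$ are independent with law $\nu(\cdot\mid\mathcal A)$. This law has density $O(\sqrt p)$ with respect to $\Pi$, so exponential tail bounds under $\Pi\otimes\Pi$ carry over. They show that $\|\bxi-\mb m\|$ and $\|\tilde\bxi-\mb m\|$ are $O_P(1)$, that $\|\tilde\bxi-\bxi\|^2\to2c$, and that $\mb m'(\tilde\bxi-\bxi)/\|\mb m\|\to0$ in probability. As $\|\mb m\|\to\infty$, the component $\mb v$ of $\tilde\bxi$ orthogonal to $\bxi$ satisfies $\|\mb v\|^2\to2c$.

On the plane spanned by $\bxi$ and $\tilde\bxi$, the matrix $(\bI+\bxi\bxi')^{-1}(\bI+\tilde\bxi\tilde\bxi')$ has determinant and trace
\[
\frac{1+\|\tilde\bxi\|^2}{1+\|\bxi\|^2}\to1,\qquad
2+\frac{\|\tilde\bxi\|^2-\|\bxi\|^2+\|\bxi\|^2\|\mb v\|^2}{1+\|\bxi\|^2}\to2+2c .
\]
Its largest eigenvalue therefore tends to $K(c)$. With probability tending to one, the vectors whose variances under $\tilde\bxi$ and $\bxi$ have a ratio greater than $K$ form a non-empty open cone. This cone contains a rational vector with $\bw'\bi=1$. Let the rule hold the first one in a fixed enumeration.

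Altogether, with probability at least $c_4$ over $\cC$ and the data, every interval $[L,KL]$ misses $V$ with posterior probability at least $c_3/\sqrt p$. By the reduction above, some rule forces a non-coverage probability of at least $c_3c_4/\sqrt p$. This exceeds $\alpha_n$ for large $n$, and so $\liminf\mathcal K_n(\mathcal F_r,\alpha_n)\ge K$.
\end{pf}

\end{document}
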